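\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sig}{\mathcal{S}}

\title{When are Integral Linear Constraints lossless?\\ Positive systems with time-varying parameters and constant delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear positive systems with both time-varying parameters and constant delays of arbitrary length, Integral Linear Constraints (ILCs) give a sufficient stability test: a linear program with a parameter-independent Lyapunov vector. We determine when this test is necessary, stability being understood as a bound on the $L_\infty$-gain that is uniform in the uncertainties. Label each edge of the coupling graph by the delay acting on it. The test is lossless for all positive systems on that graph if and only if every strongly connected component embeds, with its labels, in a Cayley graph of an abelian group. The answer is the same for arbitrary, rate-bounded and dwell-time parameter variations. When every link has its own delay, positivity can be dropped: linear programs then give the exact worst-case peak of each state and characterize structured static stabilizability. On any graph, robust stability is equivalent to the contraction of a lattice of delay-free systems, and constant delays are the worst scalar convolution operators of unit gain.
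\end{abstract}

\section{Introduction}

Positive systems, whose states remain nonnegative, describe populations, compartments and flows in networks \cite{Farina}. Their stability can be certified by a vector instead of a matrix, which makes linear programming the natural tool for their analysis. Briat \cite{Briat} built a robustness theory on this fact. It describes uncertain operators by \emph{Integral Linear Constraints} (ILCs), modelled on integral quadratic constraints \cite{MR}; see \cite{Vladu} for a recent extension to other cones.

Two kinds of uncertainty behave differently in that theory. A time-invariant positive operator, such as a constant delay, matters only through its static gain, and the resulting linear program is exact \cite{Briat,Haddad}. A time-varying parameter $\theta\in\Theta$ is handled with a Lyapunov vector that does not depend on $\theta$, and it is pointed out in \cite{Briat} that such a condition should not be expected to be necessary. When both are present, as in
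\[
\dot x(t)=A(\theta(t))x(t)+\sum_{b=1}^N B_b(\theta(t))x(t-h_b),
\]
the $L_\infty$ form of the ILC test, once its scalings are eliminated, asks for $\lambda>0$ such that
\begin{equation}\label{eq:test}
\Big(A(\theta)+\sum_{b=1}^NB_b(\theta)\Big)\lambda<0\qquad\text{for all }\theta\in\Theta .
\end{equation}
This is also the standard condition for switched positive systems with delays \cite{LiuDang}. For finitely many modes, it holds exactly when every matrix assembled from rows of different modes is Hurwitz \cite{Knorn,Fornasini}. Such a matrix uses a different parameter value in each equation, whereas the system has a single value at any time.

In the quadratic theory, the meaning of the scaled small-gain test is settled by converse theorems. The block structures for which it is exact are listed in \cite{Packard}, and it is exact against arbitrarily slowly varying operators \cite{Poolla}. For linear tests, converse results are classical when the nominal system is time-invariant and its links are perturbed independently \cite{Chazan,Khammash,Hofbauer}. They do not cover a time-varying parameter shared by several equations.

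This paper identifies all the delay structures for which \eqref{eq:test} is lossless (Theorem~\ref{th:main}). The criterion is that each strongly connected component of the coupling graph, with edges labelled by their delays, is a subgraph of a Cayley graph of an abelian group. It can be checked in polynomial time. It holds, for instance, when all couplings are delayed and each link has its own delay, even if the two directions of a link share it. It also holds on rings and grids with one delay per direction. In these cases, restricting the parameter to vary arbitrarily slowly does not enlarge the set of robustly stable systems. On every other structure, the test rejects a robustly stable system with one affine parameter. The reason is that constant delays commute. The total delay along a walk records how often each delay was used but not in which order, and the parameter can be adapted to each equation separately only if this record identifies the end of the walk.

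The proof rests on an exact condition that is valid for every structure and without positivity (Theorem~\ref{th:exact}). It replaces the delayed system by a lattice of delay-free systems with independent parameters. For positive systems, a growth rate of this lattice above one yields a destabilizing periodic parameter (Theorem~\ref{th:periodic}). Lattices indexed by delay counts are not new. Chitour, Mazanti and Sigalotti \cite{CMS} used them to obtain a Hale--Silkowski criterion for \emph{difference} equations under arbitrary switching, and the static recursion \eqref{eq:static} below is of their type. Related liftings appear in \cite{Bliman} for time-invariant delay systems and in \cite{Paganini} for mixed uncertainty in $L_2$. Here the lattice is combined with an averaging argument in order to treat differential systems, constrained variations and general convolution operators.

Two restrictions apply throughout: stability is uniform in the uncertainties, and no upper bound on the delays is imposed. Moreover, on a general structure the exact condition involves a limit and is not a finite test.

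\textbf{Outline:} Section~\ref{sec:prel} gives the definitions. Section~\ref{sec:exact} derives the exact robust stability condition, and Section~\ref{sec:loss} characterizes losslessness. Section~\ref{sec:stab} treats stabilization and Section~\ref{sec:ex} contains examples.

\textbf{Notations:} Inequalities and absolute values of vectors and matrices are entrywise, and $\one$ is the vector of ones. The symbol $\|\cdot\|$ denotes the vector $\infty$-norm, the supremum norm of a bounded Borel signal, and the induced norms. The spectral radius is $\rho(\cdot)$. Unit vectors are written $e_i$, with $e_0=0$. For $\alpha\in\mathbb{N}^N$, $\mathbb{N}=\{0,1,\dots\}$, we put $|\alpha|=\sum_b\alpha_b$ and $\alpha\cdot h=\sum_b\alpha_bh_b$.

\section{Preliminaries}\label{sec:prel}

The systems under study have the form
\begin{equation}\label{eq:sys}
\dot x(t)=A(\theta(t))x(t)+\sum_{b=1}^NB_b(\theta(t))(\Delta_bx)(t)+E(\theta(t))w(t),
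\end{equation}
with state $x\in\R^n$ and input $w\in\R^p$. The parameter ranges over a compact subset $\Theta$ of a Euclidean space with at least two points, and the matrices are continuous on $\Theta$. The system is \emph{positive} if $A(\theta)$ is Metzler and $B_b(\theta),E(\theta)$ are nonnegative for all $\theta$. We fix $\beta>0$ with $\beta\ge\sum_b\max_\theta\|B_b(\theta)\|$.

The operators $\Delta_b$ are called \emph{admissible} if
\[
(\Delta_bx)(t)=\int_{[0,\infty)}x(t-s)\,m_b(ds)
\]
for real Borel measures $m_b$ of total variation at most one. This includes the positive convolution operators of static gain at most one, and in particular the constant delays $(\Delta_bx)(t)=x(t-h_b)$, $h_b\ge0$.

\begin{define}\label{def:class}
A set $\Sig$ of Borel signals $\theta:\R\to\Theta$ is a \emph{class of variations} if the following conditions hold:
\begin{enumerate}
\item[i)] It contains the constant signals and is invariant under time shifts.
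\item[ii)] There is $\tau>0$ such that, given $\theta_1,\dots,\theta_m\in\Sig$ and compact intervals $I_1,\dots,I_m$ at mutual distance at least $\tau$, some $\theta\in\Sig$ equals $\theta_l$ on $I_l$ for every $l$. If all the $I_l$ lie in an interval of length $P-\tau$, then $\theta$ can be taken $P$-periodic.
\end{enumerate}
\end{define}

Three examples are the set of all Borel signals, the piecewise constant signals with dwell time at least $D$ (take $\tau=2D$), and, for convex $\Theta$, the signals with Lipschitz constant at most $\nu>0$ (take $\tau=\operatorname{diam}\Theta/\nu$). One class $\Sig$ is fixed from now on.

Let $\Phi_\theta$ be the transition matrix of $\dot x=A(\theta(t))x$. A solution of \eqref{eq:sys} \emph{starts at rest} if $x$ and $w$ vanish up to some time. It is then the locally uniform limit of the Picard iterates
\begin{equation}\label{eq:picard}
y_{l+1}=Ly_l+T_\theta E(\theta)w,\qquad
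(T_\theta u)(t)=\int_{-\infty}^t\Phi_\theta(t,s)u(s)\,ds,\qquad
L=T_\theta\sum_bB_b(\theta)\Delta_b,
\end{equation}
initialized at $y_0=0$.

\begin{define}
System \eqref{eq:sys} is \emph{robustly stable} if there is $\Gamma$ such that, when $E$ is replaced by $I$, all solutions starting at rest satisfy $\|x\|\le\Gamma\|w\|$, for all $\theta\in\Sig$ and all admissible $\Delta_b$. For the given $E$, the \emph{worst-case gain} $\gamma_i$ is the supremum of $|x_i(t)|$ over the same uncertainties and all solutions starting at rest with $\|w\|\le1$. We write $\gamma=(\gamma_1,\dots,\gamma_n)^T$.
\end{define}

The following sufficient condition is well known \cite{Briat,LiuDang}.

\begin{proposition}\label{prop:suff}
Let $A(\theta)$ be Metzler. If $\lambda\ge0$ satisfies
\begin{equation}\label{eq:gain}
\Big(A(\theta)+\sum_b|B_b(\theta)|\Big)\lambda+|E(\theta)|\one\le0\qquad\text{for all }\theta\in\Theta,
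\end{equation}
then $\gamma\le\lambda$. In particular, if \eqref{eq:test} is feasible with $|B_b|$ in place of $B_b$, then the system is robustly stable.
\end{proposition}
\begin{proof}
Let $w$ vanish up to time $t_0$, with $\|w\|\le1$. If $|y_l|\le\lambda$, then $\Phi_\theta\ge0$ gives
\[
|y_{l+1}(t)|\le-\int_{t_0}^t\Phi_\theta(t,s)A(\theta(s))\lambda\,ds=\lambda-\Phi_\theta(t,t_0)\lambda\le\lambda .
\]
Hence $|x|\le\lambda$. By compactness, a multiple of a solution of the strict inequality satisfies \eqref{eq:gain} with $E=I$.
\end{proof}

\begin{define}\label{def:pattern}
A \emph{pattern} is a set of edges $(i,j,b)$, from node $i$ to node $j$ in $\{1,\dots,n\}$, with label $b\in\{0,\dots,N\}$, where $i\ne j$ if $b=0$. System \eqref{eq:sys} is \emph{compatible} with the pattern if $[B_b]_{ij}\equiv0$ unless $(i,j,b)$ is an edge, and, for $i\ne j$, $[A]_{ij}\equiv0$ unless $(i,j,0)$ is an edge. The pattern is \emph{abelian} if there are an abelian group $H$, elements $g_0=0,g_1,\dots,g_N\in H$, and an injective map $\phi$ from the nodes to $H$ such that
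\begin{equation}\label{eq:cayley}
\phi(j)=\phi(i)+g_b\qquad\text{for every edge }(i,j,b).
\end{equation}
\end{define}

Thus an abelian pattern is a labelled subgraph of a Cayley graph of $H$. It has no edge with label $0$, so a compatible system has diagonal $A$.

\section{Robust stability analysis and robust performance}\label{sec:exact}

Positivity is not assumed in this section unless it is mentioned.

\subsection{A lattice of delay-free systems}

Suppose that there are $M,a>0$ such that
\begin{equation}\label{eq:U}
\|\Phi_\theta(t,s)\|\le Me^{-a(t-s)}\qquad\text{for all }\theta\in\Sig,\ t\ge s .
\end{equation}
Then $T_\theta$ and $L$ act on bounded signals on $\R$. A \emph{lattice of depth $k$} consists of one cell for each $\alpha\in\mathbb{N}^N$ with $|\alpha|<k$, governed by
\begin{equation}\label{eq:lattice}
\dot v_\alpha=A(\theta_\alpha)v_\alpha+\sum_{b=1}^NB_b(\theta_\alpha)v_{\alpha+e_b}+E(\theta_\alpha)w_\alpha .
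\end{equation}
Each cell has its own signal $\theta_\alpha\in\Sig$ and its own bounded input $w_\alpha$. The \emph{terminal signals} $v_\alpha$, $|\alpha|=k$, are prescribed and bounded. The other $v_\alpha$ are the unique bounded solutions on $\R$.

Let $c_k$ be the supremum of $\|v_0\|$ over all lattices of depth $k$ with zero inputs and terminal signals of norm at most one. Every cell is the origin of a smaller lattice, so $c_{k+l}\le c_kc_l$. The \emph{growth rate} is
\begin{equation}
\varrho=\lim_{k\to\infty}c_k^{1/k}=\inf_{k\ge1}c_k^{1/k}.
\end{equation}
Multiplying all $B_b$ by $r>0$ multiplies $c_k$ by $r^k$ and $\varrho$ by $r$.

The next two lemmas compare lattices with the iterates \eqref{eq:picard}, now initialized at a bounded signal $y_0=f$.

\begin{lemma}[Averaging]\label{lem:avg}
Assume \eqref{eq:U}. For all $\theta\in\Sig$, admissible $\Delta_b$ and bounded $w,f$, the vector $y_k(0)$ is the expectation of $v_0(0)$ for a random lattice of depth $k$ whose inputs are bounded by $\|w\|$ and whose terminal signals are bounded by $\|f\|$.
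\end{lemma}
\begin{proof}
For each $b$ there is a random pair $(\xi,S)\in[-1,1]\times[0,\infty)$ such that $(\Delta_bx)(t)=\Ex[\xi\,x(t-S)]$. Indeed, let the law of $S$ be $|m_b|$, completed to a probability measure by a mass at zero, and let $\xi$ be the density of $m_b$ with respect to this law, evaluated at $S$. Take independent copies $(\xi_{b,l},S_{b,l})$, $l\ge1$, independently for each $b$, and put
\[
S(\alpha)=\sum_b\sum_{l\le\alpha_b}S_{b,l},\qquad \xi(\alpha)=\prod_b\prod_{l\le\alpha_b}\xi_{b,l}.
\]
Let $\mathcal F_\alpha$ be the $\sigma$-algebra generated by the pairs with $l\le\alpha_b$. Define the lattice by $\theta_\alpha(t)=\theta(t-S(\alpha))$, $w_\alpha(t)=\xi(\alpha)w(t-S(\alpha))$ and, for $|\alpha|=k$, $v_\alpha(t)=\xi(\alpha)f(t-S(\alpha))$. We claim that
\begin{equation}\label{eq:cond}
\Ex[v_\alpha(t)\mid\mathcal F_\alpha]=\xi(\alpha)\,y_{k-|\alpha|}(t-S(\alpha)).
\end{equation}
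This holds for $|\alpha|=k$. If it holds at $\alpha+e_b$, averaging over the one additional pair gives
\[
\Ex[v_{\alpha+e_b}(t)\mid\mathcal F_\alpha]=\xi(\alpha)\,(\Delta_by_{k-|\alpha|-1})(t-S(\alpha)).
\]
Since $\theta_\alpha$ and $w_\alpha$ are $\mathcal F_\alpha$-measurable, taking conditional expectations in
$v_\alpha=T_{\theta_\alpha}[\sum_bB_b(\theta_\alpha)v_{\alpha+e_b}+E(\theta_\alpha)w_\alpha]$ yields \eqref{eq:cond} at $\alpha$. The case $\alpha=0$ is the statement.
\end{proof}

\begin{lemma}[Embedding]\label{lem:emb}
Assume \eqref{eq:U}, and let a lattice of depth $k$ and $\varepsilon>0$ be given. There are constant delays, $\theta\in\Sig$, and signals $w,f$, bounded in norm by the largest input and the largest terminal signal respectively, such that $\|y_k(0)-v_0(0)\|\le\varepsilon$. If the terminal signals vanish, then $y_k(0)=x(0)$, where $x$ is the solution starting at rest driven by $w$.
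\end{lemma}
\begin{proof}
Let $R>0$, $D=R+\tau$, $K=k+1$ and $h_b=D(K^N+K^{b-1})$. By uniqueness of expansions in base $K$, the numbers $\alpha\cdot h$, $|\alpha|\le k$, are distinct multiples of $D$. The windows $[-R,0]-\alpha\cdot h$ are therefore at mutual distance at least $\tau$. Choose $\theta\in\Sig$, $w$ and $f$ such that, for $t\in[-R,0]$,
\[
\theta(t-\alpha\cdot h)=\theta_\alpha(t),\quad w(t-\alpha\cdot h)=w_\alpha(t)\quad(|\alpha|<k),\qquad f(t-\alpha\cdot h)=v_\alpha(t)\quad(|\alpha|=k),
\]
with $w$ and $f$ equal to zero elsewhere.

The signals $\tilde v_\alpha(t)=y_{k-|\alpha|}(t-\alpha\cdot h)$ solve \eqref{eq:lattice} on $[-R,0]$ with the given terminal signals. By \eqref{eq:U} they are bounded independently of $R$. The differences $\tilde v_\alpha-v_\alpha$ solve a finite triangular interconnection of systems satisfying \eqref{eq:U}, which is uniformly exponentially stable. Hence $\tilde v_0(0)-v_0(0)\to0$ as $R\to\infty$.

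Finally, $w$ vanishes before the time $-kDK^N$, and every delay exceeds $DK^N$. So $(L^lT_\theta E(\theta)w)(0)=0$ for $l\ge k$. When $f=0$, this gives $x(0)=y_k(0)$.
\end{proof}

By shift invariance, the two lemmas show that
\begin{equation}\label{eq:ck}
c_k=\sup\|L^k\|,
\end{equation}
where the supremum is over $\theta\in\Sig$ and either all admissible operators or only the constant delays.

\subsection{Exact characterization}

\begin{theorem}\label{th:exact}
The following statements are equivalent:
\begin{enumerate}
\item[i)] System \eqref{eq:sys} is robustly stable.
\item[ii)] System \eqref{eq:sys} is robustly stable when the $\Delta_b$ are restricted to constant delays.
\item[iii)] The bound \eqref{eq:U} holds for some $M,a>0$, and $\varrho<1$.
\end{enumerate}
In that case, for each $c\in\R^n$, the worst-case $L_\infty$-gain from $w$ to $c^Tx$ is the same for admissible operators and for constant delays. It is the supremum of $c^Tv_0(0)$ over lattices of all depths with zero terminal signals and $\|w_\alpha\|\le1$.
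\end{theorem}
\begin{proof}
The implication i)$\Rightarrow$ii) is clear. We take $E=I$ in the next two parts.

\textbf{Proof of ii)$\Rightarrow$iii)} Let $\Gamma>0$ be the uniform gain. Taking delays longer than any given horizon shows that $\dot x=A(\theta)x+w$ has gain at most $\Gamma$. Let $a=1/(2\Gamma)$, $\|x_0\|=1$ and
\[
x(t)=\min\{t-s,1\}\,e^{a(t-s)}\Phi_\theta(t,s)x_0,\qquad t\ge s .
\]
This is the response to $w=ax+w_1$, where $w_1$ is supported on $[s,s+1]$ and bounded by $C=\exp(a+\max_\theta\|A(\theta)\|)$. On each bounded interval $[s,t]$ we get $\sup\|x\|\le\Gamma(a\sup\|x\|+C)$. Hence $\|x\|\le2\Gamma C$, which proves \eqref{eq:U}.

Apply Lemma~\ref{lem:emb} to the lattice issued from any cell, shifted in time. It shows that, with zero terminal signals, every $\|v_\alpha\|$ is at most $\Gamma$ times the largest input norm. Now take a lattice with zero inputs and terminal signals of norm at most one. Put $\eta=1/(2\Gamma\beta)$ and $\tilde v_\alpha=(1+\eta)^{k-|\alpha|}v_\alpha$ for $|\alpha|<k$. These signals solve \eqref{eq:lattice} with zero terminal signals and inputs
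\[
w_\alpha=\eta\sum_bB_b(\theta_\alpha)\tilde v_{\alpha+e_b}\quad(|\alpha|<k-1),\qquad
w_\alpha=(1+\eta)\sum_bB_b(\theta_\alpha)v_{\alpha+e_b}\quad(|\alpha|=k-1).
\]
Thus $V=\max_\alpha\|\tilde v_\alpha\|$ satisfies $V\le\max\{V/2,\Gamma\beta(1+\eta)\}$. It follows that $c_k\le\Gamma\beta(1+\eta)^{1-k}$, so $\varrho<1$.

\textbf{Proof of iii)$\Rightarrow$i)} We have $x=\sum_{l\ge0}L^lT_\theta w$. By \eqref{eq:ck}, $\|x\|\le(M/a)(1+\sum_{l\ge1}c_l)\|w\|$, and the series converges.

\textbf{Proof of the gain formula} Since $x(0)=\lim_ky_k(0)$, Lemma~\ref{lem:avg} with $f=0$ bounds the gain over admissible operators by the lattice supremum. Lemma~\ref{lem:emb} bounds the lattice supremum by the gain over constant delays.
\end{proof}

\begin{remark}\label{rem:free}
Robust stability implies that every solution with $w=0$ and a bounded initial history tends to zero. After the initial time, such a solution equals $\sum_lL^lr$, where the signal $r$ accounts for the history, is bounded and tends to zero. The series converges uniformly, and $L$ preserves convergence to zero.
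\end{remark}

Given a pattern, a \emph{subsystem} is obtained by keeping only the rows and columns that belong to one strongly connected component.

\begin{lemma}\label{lem:comp}
A system compatible with a pattern is robustly stable if and only if all its subsystems are. Under \eqref{eq:U}, $\varrho$ is the largest growth rate of a subsystem. For a positive system, \eqref{eq:test} is feasible if and only if it is feasible for all subsystems.
\end{lemma}
\begin{proof}
After a permutation all the state matrices are block triangular, so uniform gains for the diagonal blocks give a uniform gain for the system. Conversely, if only one component receives an input, the other components on which it depends stay at rest, and it evolves as its subsystem. Applying this equivalence and Theorem~\ref{th:exact} to $B_b/r$, for all $r>0$, gives the second claim. For the third, a solution of \eqref{eq:test} restricts to each block because the off-diagonal blocks are nonnegative. Solutions for the blocks can be combined by multiplying them, in triangular order, by sufficiently large constants.
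\end{proof}

\subsection{Destabilizing uncertainties}

For positive systems, a growth rate above one gives an actual unstable trajectory.

\begin{theorem}\label{th:periodic}
Let system \eqref{eq:sys} be positive and satisfy \eqref{eq:U}.
\begin{enumerate}
\item[i)] If $\varrho>1$, there are constant delays and a periodic $\theta\in\Sig$ for which some solution with $w=0$ grows exponentially.
\item[ii)] If $\varrho>0$ and the smallest compatible pattern is strongly connected, there is $C$ such that $\varrho^k\le c_k\le Ck^N\varrho^k$ for all $k\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
A nonnegative solution of a subsystem is dominated by a solution of the whole system. By Lemma~\ref{lem:comp}, we may therefore assume strong connectivity in i) as well. For constant delays, let $X(t,s)$ be the solution with $w=0$, $X(s,s)=I$ and zero history. Choose $a_0>0$ with $A(\theta)+a_0I\ge0$ on $\Theta$. Positivity gives
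\begin{equation}\label{eq:super}
X(t,s)\ge e^{-a_0(t-s)}I,\qquad X(t,s)\ge X(t,r)X(r,s)\qquad(s\le r\le t).
\end{equation}
Let $X^*$ be the supremum of $\|X(t,s)\|$ over all times, delays and $\theta\in\Sig$.

\textbf{Step 1: if $X^*<\infty$, then $c_k=O(k^N)$.} By \eqref{eq:ck} and positivity, it suffices to bound $(L^k\one)(0)$ for constant delays. This vector is the sum, over the words $b_1\dots b_k$, of
\[
\int_{[0,\infty)^k}\Big(\prod_{l=1}^k\Phi_\theta(t_{l-1},t_{l-1}-r_l)B_{b_l}(\theta(t_{l-1}-r_l))\Big)\one\,dr,
\]
where $t_0=0$, $t_l=t_{l-1}-r_l-h_{b_l}$, and the product is ordered from left to right. The region $\sum_lr_l>Qk$ contributes in total at most $e^{-aQk/2}(2M\beta/a)^k$, which is at most one for a large fixed $Q$. On the remaining region, the time $s=t_{k-1}-r_k$ lies in
\[
J=\bigcup_{|\alpha|=k-1}\big([-Qk,0]-\alpha\cdot h\big),
\]
a set of measure at most $Qk^N$. The kernel of $L^{k-1}T_\theta$ is one term of the nonnegative Picard series of $X$. So this region contributes at most $\beta\int_J\|X(0,s)\|\,ds$, and $c_k\le1+\beta QX^*k^N$.

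\textbf{Step 2: if $X^*=\infty$, there are delays, a $P$-periodic $\theta\in\Sig$, a time $s$ and a node $j$ with $[X(s+P,s)]_{jj}>1$.} Choose $\mu>0$ such that the matrix entry of each edge is at least $\mu$ at some point of $\Theta$. For an edge $(l',l,b)$, hold $\theta$ at such a point on an interval of length $1+h_b$, where $h_0=0$. Variation of constants shows that the $(l',l)$ entry of $X$ over this interval is at least $\mu e^{-a_0}$, whatever the delays are.

Take delays, a signal and times $s\le t$ for which $[X(t,s)]_{ij}$ is large. Follow this piece of signal by at most $n-1$ of the intervals just described, along a path that carries the state from node $i$ back to node $j$. Insert a gap of length $\tau$ after each piece, and make the signal periodic by Definition~\ref{def:class}. By \eqref{eq:super},
\[
[X(s+P,s)]_{jj}\ge[X(t,s)]_{ij}\;e^{-a_0\tau}\min\{1,\mu e^{-a_0(1+\tau)}\}^{n-1}.
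\]
The right side exceeds one if $[X(t,s)]_{ij}$ is large enough.

\textbf{Conclusion.} If $\varrho>1$, Step 1 forces $X^*=\infty$. Step 2 and \eqref{eq:super} then give $[X(s+mP,s)]_{jj}\ge([X(s+P,s)]_{jj})^m$, which proves i). For ii), scale the $B_b$ so that $\varrho=1$. If $X^*$ were infinite, the strict inequality of Step 2 would persist after multiplying the $B_b$ by a factor slightly below one. This contradicts Theorem~\ref{th:exact} and Remark~\ref{rem:free}. So Step 1 applies. The lower bound follows from the definition of $\varrho$.
\end{proof}

Static gains reappear when the parameter is slow. Suppose that $A(\theta)$ is Hurwitz on $\Theta$, and put $G_b(\theta)=-A(\theta)^{-1}B_b(\theta)$. Let $c_k^0$ be the maximum of $\|v_0\|$ over all constants $\theta_\alpha\in\Theta$ in the recursion
\begin{equation}\label{eq:static}
v_\alpha=\sum_bG_b(\theta_\alpha)v_{\alpha+e_b}\quad(|\alpha|<k),\qquad v_\alpha=\one\quad(|\alpha|=k),
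\end{equation}
and let $\varrho_0=\inf_k(c_k^0)^{1/k}$. For a positive system with $N=1$, this is the joint spectral radius of $\{G_1(\theta):\theta\in\Theta\}$.

\begin{corollary}[Slow variations]\label{cor:slow}
Let the system be positive, $\Theta$ convex and $A(\theta)$ Hurwitz on $\Theta$. The system is robustly stable for some rate bound $\nu>0$ if and only if $\varrho_0<1$. If $\varrho_0>1$, then for every $\nu>0$ there are constant delays and a periodic parameter of rate at most $\nu$ that produce an exponentially growing solution.
\end{corollary}
\begin{proof}
By compactness, $\|e^{A(\theta)R}\|\le1/4$ on $\Theta$ for some $R$. For small $\nu$, uniform continuity gives $\|\Phi_\theta(t+R,t)\|\le1/2$, so \eqref{eq:U} holds with constants independent of $\nu$. Write $c_k(\nu)$ for the corresponding lattice gain. By positivity, it is attained in the limit with terminal signals $\one$. Constant signals are allowed, so $c_k(\nu)\ge c_k^0$.

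For fixed $k$, the lattice is uniformly exponentially stable. Up to any prescribed error, $v_0(0)$ therefore depends only on the $\theta_\alpha$ over a fixed bounded interval, on which they are nearly constant as $\nu\to0$. Hence $c_k(\nu)\to c_k^0$, and the infimum of $\varrho$ over $\nu$ is $\varrho_0$. Apply Theorems~\ref{th:exact} and~\ref{th:periodic}, noting that the classes increase with $\nu$.
\end{proof}

\section{Losslessness of Integral Linear Constraints}\label{sec:loss}

\subsection{Exact stability and performance conditions}

Suppose that $A(\theta)$ is diagonal with negative diagonal entries. A \emph{selection} $\vartheta=(\vartheta_1,\dots,\vartheta_n)\in\Theta^n$ assigns a parameter value to each equation. It defines
\[
[G(\vartheta)]_{ij}=\frac{\sum_b|[B_b(\vartheta_i)]_{ij}|}{|[A(\vartheta_i)]_{ii}|},\qquad
[u(\vartheta)]_i=\frac{[\,|E(\vartheta_i)|\one\,]_i}{|[A(\vartheta_i)]_{ii}|}.
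\]
The next lemma is a version of the criterion of \cite{Knorn,Fornasini}, proved by the usual policy improvement argument.

\begin{lemma}\label{lem:sel}
If $\rho(G(\vartheta))<1$ for all selections, then $\lambda(\vartheta)=(I-G(\vartheta))^{-1}u(\vartheta)$ satisfies \eqref{eq:gain} for some selection. If $E=I$, this vector is positive.
\end{lemma}
\begin{proof}
Choose $\vartheta$ to maximize the continuous function $\one^T\lambda(\vartheta)$ on $\Theta^n$. Suppose that row $i$ of \eqref{eq:gain} fails at some $\theta$, and let $\vartheta'$ be obtained by replacing $\vartheta_i$ with $\theta$. Then $d=G(\vartheta')\lambda(\vartheta)+u(\vartheta')-\lambda(\vartheta)$ is nonnegative and nonzero. So $\lambda(\vartheta')-\lambda(\vartheta)=(I-G(\vartheta'))^{-1}d\ge d$, contradicting maximality. If $E=I$, then $\lambda(\vartheta)\ge u(\vartheta)>0$.
\end{proof}

\begin{theorem}\label{th:lp}
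Assume one of the following:
\begin{enumerate}
\item[a)] System \eqref{eq:sys} is positive and compatible with an abelian pattern.
\item[b)] The matrix $A(\theta)$ is diagonal, and each $B_b$ has at most one entry that is not identically zero. No sign condition is imposed.
\end{enumerate}
Then the system is robustly stable if and only if \eqref{eq:test} is feasible with $|B_b|$ in place of $B_b$. In that case, the vector $\gamma$ of worst-case gains is the least nonnegative solution of \eqref{eq:gain}.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:suff} gives sufficiency, and shows that $\gamma$ lies below every nonnegative solution of \eqref{eq:gain}. Assume robust stability. Then \eqref{eq:U} holds, so the diagonal entries of $A(\theta)$ are negative. In case b) the smallest compatible pattern is also abelian: take $H=\Z^n$, $\phi(i)=e_i$, and $g_b=e_j-e_i$ if $(i,j,b)$ is the edge with label $b$.

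Fix a selection $\vartheta$, a node $i$ and a depth $k$. In case a), put $s_b=1$. In case b), if $(j,j',b)$ is an edge, let $s_b\in\{-1,1\}$ be a sign of $[B_b(\vartheta_j)]_{jj'}$; for an unused label put $s_b=1$. Let $s(\alpha)=\prod_bs_b^{\alpha_b}$.

Since $\phi$ is injective, for each $\alpha$ there is at most one node $j=j(\alpha)$ such that
\[
\phi(j)=\phi(i)+\sum_b\alpha_bg_b .
\]
In the cells where it exists, take $\theta_\alpha\equiv\vartheta_j$ and a constant input $w_\alpha$ with entries $\pm1$ such that $[E(\vartheta_j)w_\alpha]_j=s(\alpha)[\,|E(\vartheta_j)|\one\,]_j$. In the other cells, take any constant parameter and zero input. Let the terminal signals vanish. All the $v_\alpha$ are then constant.

By \eqref{eq:cayley}, row $j=j(\alpha)$ of $B_b$ can be nonzero only in the column $j'=j(\alpha+e_b)$. Moreover, $[B_b(\vartheta_j)]_{jj'}\,s(\alpha+e_b)=|[B_b(\vartheta_j)]_{jj'}|\,s(\alpha)$. As $A$ is diagonal, downward induction on $|\alpha|$ in \eqref{eq:lattice} gives
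\[
[v_\alpha]_{j(\alpha)}=s(\alpha)\Big[\sum_{l<k-|\alpha|}G(\vartheta)^lu(\vartheta)\Big]_{j(\alpha)} .
\]
Take $\alpha=0$ and use the gain formula of Theorem~\ref{th:exact}. Since $i$ and $k$ are arbitrary,
\begin{equation}\label{eq:lower}
\sum_{l\ge0}G(\vartheta)^lu(\vartheta)\le\gamma\qquad\text{for every selection }\vartheta .
\end{equation}
Apply this first with $E=I$. Then $u(\vartheta)>0$ and $\gamma$ is finite, so $\rho(G(\vartheta))<1$ for all $\vartheta$. Lemma~\ref{lem:sel} provides a positive solution of \eqref{eq:gain} with $E=I$, which proves necessity. For the given $E$, Lemma~\ref{lem:sel} and \eqref{eq:lower} provide a nonnegative solution $\lambda\le\gamma$ of \eqref{eq:gain}. Hence $\lambda=\gamma$.
\end{proof}

The theorem concerns the peak of each state. Different states need not peak at the same time, so for an output $c^Tx$ the number $|c|^T\gamma$ is in general only an upper bound.

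\subsection{Main result}

The \emph{count vector} of a walk is the vector in $\mathbb{N}^N$ whose $b$-th entry is the number of its edges with label $b$. Edges with label $0$ are not counted, and empty walks are allowed.

\begin{theorem}\label{th:main}
For any pattern, any parameter set $\Theta$ as in Section~\ref{sec:prel} and any class of variations, the following statements are equivalent:
\begin{enumerate}
\item[i)] Every robustly stable positive system compatible with the pattern passes the test \eqref{eq:test}.
\item[ii)] Every strongly connected component of the pattern is abelian.
\item[iii)] Within each strongly connected component, two walks with the same initial node and the same count vector have the same final node.
\end{enumerate}
If they fail, a counterexample to i) can be chosen to depend affinely on one scalar parameter and to be robustly stable under all Borel variations.
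\end{theorem}
\begin{proof}
\textbf{Proof of ii)$\Rightarrow$i)} Apply Theorem~\ref{th:lp} to each subsystem and use Lemma~\ref{lem:comp}.

\textbf{Proof of iii)$\Rightarrow$ii)} Fix a node $o$ of a component, and write $\ell(p)$ for the count vector of a walk $p$. The differences $\ell(c)-\ell(c')$, where $c,c'$ are closed walks at $o$, form a subgroup $\Lambda$ of $\Z^N$. Let $H=\Z^N/\Lambda$, let $g_b$ be the class of $e_b$, and let $\phi(i)$ be the class of $\ell(p_i)$, where $p_i$ is any walk from $o$ to $i$. This is well defined, because two such walks can be closed by the same return walk. Relation \eqref{eq:cayley} is immediate.

If $\phi(i)=\phi(j)$, then $\ell(c)+\ell(p_i)=\ell(c')+\ell(p_j)$ for some closed walks $c,c'$ at $o$. The concatenations $cp_i$ and $c'p_j$ have the same initial node and the same count vector, so $i=j$ by iii).

\textbf{Proof of i)$\Rightarrow$iii)} Suppose that, in a component $V$, two walks with the same initial node and count vector end at $i\ne j$. By adding a common prefix, we obtain such a pair of walks starting from every node of $V$. Let $\delta:\Theta\to[0,1]$ be an affine function that takes the values $0$ and $1$. Put $\kappa_i=\delta$, $\kappa_j=1-\delta$, and $\kappa_l=0$ for the other nodes. Let $d_l\ge1$ be the number of edges of $V$ leaving $l$. With $\Delta_0=I$, consider
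\begin{equation}\label{eq:counter}
\dot x_l=-\big(d_l+\kappa_l(\theta(t))\big)x_l+\sum_{(l,l',b)\text{ in }V}\Delta_bx_{l'}+w_l,\qquad l\in V,
\end{equation}
and $\dot x_l=-x_l+w_l$ for $l\notin V$. This system is positive and compatible with the pattern.

The test \eqref{eq:test} fails. Given $\lambda>0$, choose $l\in V$ with $\lambda_l$ minimal, and choose $\theta$ with $\kappa_l(\theta)=0$. Row $l$ of the left side of \eqref{eq:test} is then $\sum_{(l,l',b)}(\lambda_{l'}-\lambda_l)\ge0$.

We now prove robust stability under all Borel variations. By Theorem~\ref{th:exact}, it suffices to consider constant delays $h_b$; put $h_0=0$. Let $Z_r$, $r\ge0$, be the Markov chain on $V$ that crosses each edge leaving its current node at rate one. Let $S_r$ be the sum of the delays of the edges crossed up to time $r$. Define
\[
\psi_l(t)=\Ex_l\int_0^\infty e^{-K_u}\,du,\qquad K_u=\int_0^u\kappa_{Z_r}\big(\theta(t-r-S_r)\big)\,dr,
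\]
where $\Ex_l$ refers to the chain started at $l$.

Consider the two walks from $l$ to $i$ and to $j$, with common count vector $\alpha$. For each of them, consider the event that the chain follows exactly that walk during $[0,1]$ and crosses no edge during $[1,2]$. Each event has probability at least some $\pi>0$ that depends only on the pattern and the chosen walks. On both events, $S_r=\alpha\cdot h$ for $r\in[1,2]$. Thus, with
\[
J=\int_1^2\delta\big(\theta(t-r-\alpha\cdot h)\big)\,dr,
\]
we have $K_2\ge J$ on the first event and $K_2\ge1-J$ on the second. One of these two numbers is at least $1/2$. Hence
\[
\Ex_le^{-K_2}\le q:=1-\pi(1-e^{-1/2})<1,
\]
uniformly in $l$, $t$, $\theta$ and the delays. The Markov property gives $\Ex_le^{-K_{2m}}\le q^m$, so $0\le\psi_l\le2/(1-q)$.

Conditioning on the first edge crossed gives
\[
\psi_l(t)=\int_0^\infty\exp\Big(-\int_{t-r}^t\big(d_l+\kappa_l(\theta(s))\big)ds\Big)\Big[1+\sum_{(l,l',b)}\psi_{l'}(t-r-h_b)\Big]dr .
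\]
So $\psi$ is a nonnegative solution of \eqref{eq:counter} on $\R$ with $w=\one$. By induction on the Picard iterates, every solution starting at rest with $\|w\|\le1$ satisfies $|x_l|\le\psi_l$ on $V$. The system is therefore robustly stable, and i) fails.
\end{proof}

\begin{remark}
The counterexample is not a boundary effect. If $\Gamma$ is its gain and $0<\varepsilon<1/\Gamma$, the system with $A+\varepsilon I$ is still robustly stable by the small-gain argument, and even the nonstrict form of \eqref{eq:test} has no solution $\lambda>0$.
\end{remark}

\begin{remark}
Statement ii) can be checked in polynomial time. For a component, take the lattice in $\Z^n\times\Z^N$ generated by the vectors $(e_j-e_i,-e_b)$ over its edges $(i,j,b)$. Every solution of \eqref{eq:cayley} factors through the quotient by this lattice. So the component is abelian exactly when the lattice contains no vector $(e_i-e_j,0)$ with distinct nodes $i,j$ of the component. This is decided by a Hermite normal form \cite{Kannan}.
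\end{remark}

\subsection{Conservatism and $L_1$-gain counterpart}

When $A$ is diagonal, the failure of injectivity bounds the conservatism.

\begin{proposition}\label{prop:m}
Let the system be positive, with $A(\theta)$ diagonal and Hurwitz on $\Theta$. Suppose that some map $\phi$ satisfies \eqref{eq:cayley} on a compatible pattern and takes each value at most $m$ times. Let $\varrho_{\mathrm{LP}}$ be the infimum of the $r>0$ for which \eqref{eq:test} is feasible with $B_b/r$ in place of $B_b$. Then $\varrho\le\varrho_{\mathrm{LP}}\le m\varrho$.
\end{proposition}
\begin{proof}
The first inequality follows from Proposition~\ref{prop:suff} and Theorem~\ref{th:exact}. Fix a selection $\vartheta$ and a node $i$. Independently in each cell $\alpha$, choose $j$ uniformly among the nodes with $\phi(j)=\phi(i)+\sum_b\alpha_bg_b$, and put $\theta_\alpha=\vartheta_j$ in \eqref{eq:static}. If there is no such node, take any value. Then $[v_0]_i$ is a sum of nonnegative weights of walks of length $k$ from $i$. Each walk visits distinct cells, so with probability at least $m^{-k}$ its own nodes are chosen in all of them. Hence $\Ex[v_0]_i\ge m^{-k}[G(\vartheta)^k\one]_i$. It follows that $\rho(G(\vartheta))\le m\varrho$, and Lemma~\ref{lem:sel} gives feasibility for every $r>m\varrho$.
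\end{proof}

In transport models, the parameter acts when material leaves a compartment, before it is delayed:
\begin{equation}\label{eq:dual}
\dot x=A(\theta)x+\sum_b\Delta_b\big[B_b(\theta)x\big]+w,\qquad z=C(\theta)x .
\end{equation}
For these models it is the common linear copositive Lyapunov function that is exact.

\begin{corollary}
Let $\Sig$ be invariant under time reversal. Let $A$ be Metzler, let $B_b,C$ be nonnegative, and suppose that $A,B_b$ are compatible with an abelian pattern. The $L_1$-gain of \eqref{eq:dual} from $w$ to $x$ is bounded uniformly in the uncertainties if and only if some $\lambda>0$ satisfies $\lambda^T(A(\theta)+\sum_bB_b(\theta))<0$ on $\Theta$. In that case, the worst-case $L_1$-gains from the inputs $w_i$ to $z$ form the least nonnegative solution of
\[
\lambda^T\Big(A(\theta)+\sum_bB_b(\theta)\Big)+\one^TC(\theta)\le0\qquad\text{for all }\theta\in\Theta .
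\]
\end{corollary}
\begin{proof}
On each finite horizon, the $L_1$-gain of an operator is the $L_\infty$-gain of its adjoint. After time reversal, the adjoint of \eqref{eq:dual} is \eqref{eq:sys} with matrices $A^T$, $B_b^T$ and $E=C^T$. The reversed pattern is abelian, with generators $-g_b$. Apply Theorem~\ref{th:lp}.
\end{proof}

\section{Robust stabilization}\label{sec:stab}

Consider a network in which each link $(i,j)$ of a set $\mathcal E$ has its own unknown constant delay:
\begin{equation}\label{eq:net}
\begin{aligned}
\dot x_i(t)&=a_i(\theta(t))x_i(t)+\sum_{j:(i,j)\in\mathcal E}b_{ij}(\theta(t))x_j(t-h_{ij})+d_i(\theta(t))u_i(t)+w_i(t),\\
u_i(t)&=k_ix_i(t)+\sum_{j:(i,j)\in\mathcal E}k_{ij}x_j(t-h_{ij}).
\end{aligned}
\end{equation}
Each node uses its own state and the delayed signals that reach it. The scalar coefficients are continuous on $\Theta$ and have arbitrary signs. The gains are subject to bounds $k_i^-\le k_i\le k_i^+$ and $k_{ij}^-\le k_{ij}\le k_{ij}^+$, which may be infinite or may prescribe zeros.

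\begin{corollary}
The following statements are equivalent:
\begin{enumerate}
\item[i)] Some gains within these bounds make \eqref{eq:net} robustly stable.
\item[ii)] There are $\lambda>0$ and scalars $\mu_i\in[k_i^-\lambda_i,k_i^+\lambda_i]$, $\mu_{ij}\in[k_{ij}^-\lambda_j,k_{ij}^+\lambda_j]$ such that, for all $i$ and all $\theta\in\Theta$,
\[
a_i(\theta)\lambda_i+d_i(\theta)\mu_i+\sum_{j:(i,j)\in\mathcal E}\big|b_{ij}(\theta)\lambda_j+d_i(\theta)\mu_{ij}\big|<0 .
\]
\end{enumerate}
Suitable gains are $k_i=\mu_i/\lambda_i$ and $k_{ij}=\mu_{ij}/\lambda_j$.
\end{corollary}
\begin{proof}
The closed loop satisfies assumption b) of Theorem~\ref{th:lp}. The stated change of variables, which is that of \cite{AitRami,Briat}, turns the resulting test into ii).
\end{proof}

Positivity of the closed loop is not required. If the coefficients are affine and $\Theta$ is a polytope, it suffices to impose ii) at the vertices, which gives a finite linear program.

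\section{Examples}\label{sec:ex}

\subsection{Common delay structures}

Table~\ref{tab} applies Theorem~\ref{th:main} to strongly connected networks with at least two nodes. In its first six rows all links are delayed. For an undirected link $\{i,j\}$, take $\phi(i)=e_i$ and $g_b=e_i+e_j$ in $\Z_2^n$. The negative entries follow from \eqref{eq:cayley}: two edges with the same label that share their initial node must share their final node, and conversely.

\begin{table}[ht]
\centering
\begin{tabular}{l||l}
Delay structure & Is the test \eqref{eq:test} lossless?\\
\hline\hline
One delay per directed link & Yes, $H=\Z^n$\\
One delay per undirected link & Yes, $H=\Z_2^n$\\
Ring or torus, one delay per direction & Yes, $H$ a product of cyclic groups\\
One delay common to all links & Only for a directed cycle\\
One delay per transmitting node & Only for a directed cycle\\
One delay per receiving node & Only for a directed cycle\\
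Some link between distinct nodes undelayed & No
\end{tabular}
\caption{Losslessness for strongly connected networks}\label{tab}
\end{table}

\subsection{Two uncertainties that are harmless separately}

Let $\theta(t)\in[0,1]$, $g>0$ and
\[
\dot x_1(t)=-x_1(t)+g\,\theta(t)x_2(t-h),\qquad \dot x_2(t)=-x_2(t)+g\,(1-\theta(t))x_1(t-h).
\]
For constant $\theta$, the static-gain test gives stability for every delay when $g^2\theta(1-\theta)<1$, hence for all $\theta$ when $g<2$. For $h=0$ and $g<2$, the function $x_1^2+x_2^2$ proves stability under arbitrary variations of $\theta$.

The pattern is abelian with $H=\Z_2$, and \eqref{eq:test} reads $g\lambda_2<\lambda_1$, $g\lambda_1<\lambda_2$. Thus $\varrho=g$ for every class of variations. By Theorem~\ref{th:periodic}, for each $g\in(1,2)$ a constant delay and an arbitrarily slow periodic parameter together make the system unstable. The margin $g<1$ given by the linear program is the true one.

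\subsection{A single common delay}

Let $A=-I$, $N=1$ and $B_1(\theta)=\sum_l\theta_lG_l$, where $G_l\ge0$ and $\theta$ ranges over a simplex. The operator $T_\theta$ is then an average over past times. So $c_k$ is the largest norm of a product of $k$ of the matrices $G_l$, and $\varrho$ is their joint spectral radius for every class of variations.

For $G_l=g\,e_l\one^T$, $l=1,\dots,n$, we obtain $\varrho=g$ and $\varrho_{\mathrm{LP}}=ng$. The factor $m$ in Proposition~\ref{prop:m} is therefore attained. It is undecidable whether a pair of nonnegative rational matrices has joint spectral radius at most one \cite{Blondel}. Hence no algorithm decides whether $\varrho\le1$ over all patterns, even with one parameter and one delay.

\section{Conclusion}

With time-varying parameters and constant delays of arbitrary length, the linear program \eqref{eq:test} is necessary and sufficient for uniform robust stability of all positive systems on a pattern exactly when each strongly connected component lies in an abelian Cayley graph. On abelian patterns, linear programs also give the exact worst-case state peaks. With one delay per link, they do so without positivity and characterize structured static stabilization. On the other patterns, the lattice growth rate gives the exact condition. Which of those patterns admit a different finite test, and how the results change under a known bound on the delays, are left open.

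\begin{thebibliography}{99}

\bibitem{Farina} L. Farina and S. Rinaldi, \emph{Positive Linear Systems: Theory and Applications}. Wiley, 2000.

\bibitem{Briat} C. Briat, ``Robust stability and stabilization of uncertain linear positive systems via integral linear constraints: $L_1$-gain and $L_\infty$-gain characterization,'' \emph{Int. J. Robust Nonlinear Control}, vol. 23, no. 17, 2013.

\bibitem{MR} A. Megretski and A. Rantzer, ``System analysis via integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 42, no. 6, 1997.

\bibitem{Vladu} E. Vladu, A. Megretski, and A. Rantzer, ``On integral linear constraints on convex cones,'' arXiv:2604.01511, 2026.

\bibitem{Haddad} W. M. Haddad and V. Chellaboina, ``Stability theory for nonnegative and compartmental dynamical systems with time delay,'' \emph{Systems Control Lett.}, vol. 51, no. 5, 2004.

\bibitem{LiuDang} X. Liu and C. Dang, ``Stability analysis of positive switched linear systems with delays,'' \emph{IEEE Trans. Autom. Control}, vol. 56, no. 7, 2011.

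\bibitem{Knorn} F. Knorn, O. Mason, and R. Shorten, ``On linear co-positive Lyapunov functions for sets of linear positive systems,'' \emph{Automatica}, vol. 45, no. 8, 2009.

\bibitem{Fornasini} E. Fornasini and M. E. Valcher, ``Linear copositive Lyapunov functions for continuous-time positive switched systems,'' \emph{IEEE Trans. Autom. Control}, vol. 55, no. 8, 2010.

\bibitem{Packard} A. Packard and J. Doyle, ``The complex structured singular value,'' \emph{Automatica}, vol. 29, no. 1, 1993.

\bibitem{Poolla} K. Poolla and A. Tikku, ``Robust performance against time-varying structured perturbations,'' \emph{IEEE Trans. Autom. Control}, vol. 40, no. 9, 1995.

\bibitem{Chazan} D. Chazan and W. Miranker, ``Chaotic relaxation,'' \emph{Linear Algebra Appl.}, vol. 2, 1969.

\bibitem{Khammash} M. Khammash and J. B. Pearson, ``Performance robustness of discrete-time systems with structured uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 36, no. 4, 1991.

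\bibitem{Hofbauer} J. Hofbauer and J. W.-H. So, ``Diagonal dominance and harmless off-diagonal delays,'' \emph{Proc. Amer. Math. Soc.}, vol. 128, no. 9, 2000.

\bibitem{CMS} Y. Chitour, G. Mazanti, and M. Sigalotti, ``Stability of non-autonomous difference equations with applications to transport and wave propagation on networks,'' \emph{Netw. Heterog. Media}, vol. 11, no. 4, 2016.

\bibitem{Bliman} P.-A. Bliman, ``Lyapunov equation for the stability of linear delay systems of retarded and neutral type,'' \emph{IEEE Trans. Autom. Control}, vol. 47, no. 2, 2002.

\bibitem{Paganini} F. Paganini, ``Robust stability under mixed time-varying, time-invariant and parametric uncertainty,'' \emph{Automatica}, vol. 32, no. 10, 1996.

\bibitem{Kannan} R. Kannan and A. Bachem, ``Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix,'' \emph{SIAM J. Comput.}, vol. 8, no. 4, 1979.

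\bibitem{AitRami} M. Ait Rami and F. Tadeo, ``Controller synthesis for positive linear systems with bounded controls,'' \emph{IEEE Trans. Circuits Syst. II}, vol. 54, no. 2, 2007.

\bibitem{Blondel} V. D. Blondel and J. N. Tsitsiklis, ``The boundedness of all products of a pair of matrices is undecidable,'' \emph{Systems Control Lett.}, vol. 41, no. 2, 2000.

\end{thebibliography}

\end{document}
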